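# A Short Proof of the Mean-Square-Error Formula for Weakly-Connected Adaptive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ying and Sayed showed that when diffusion learning runs over a weakly-connected network, each agent settles near a convex combination of the Pareto solutions of the sending sub-networks. Its mean-square deviation combines their deviations with the *squares* of the same weights. This article gives a short, self-contained proof of both results. A single energy identity yields stability of all agents at once, and a scalar recursion yields the performance formula with an explicit remainder. The argument needs no Jordan form, Kronecker product, or auxiliary long-term model. It also needs no prior result on learning over strongly-connected networks, which are covered as a special case.

**Index Terms:** Weakly-connected graphs, diffusion strategies, mean-square deviation, leader-follower relationship, Lyapunov function.

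## I. Introduction

This article concerns $N$ networked agents, each holding a convex cost $J_k:\mathbb R^M\to\mathbb R$, that alternate between a noisy gradient step and an averaging step. In a weakly-connected network, some sub-networks send information without receiving any, and the remaining agents listen to them. Ying and Sayed [1] obtained two main results for this setting. Their Theorem 1 locates the limit point of every agent and proves mean-square stability. Their Theorem 4 gives the steady-state mean-square deviation (MSD) of every agent to first order in the step-size.

The derivation in [1] treats senders and receivers separately. It bounds three error moments in Jordan coordinates, compares the algorithm with a linear long-term model, and expands the inverse of an $(NM)^2\times(NM)^2$ matrix. It fills five appendices and invokes seven theorems and lemmas from the monograph [2].

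Our purpose is to reach the same two results directly (Theorems 1 and 3 below). We measure the error by a quadratic energy that the averaging step lowers by *exactly* the squared disagreement. The conditional mean of the resulting identity gives stability, and its conditional variance gives the fourth moment. The disagreement is then negligible, and each entry of the second-moment matrix of the senders' centroids obeys a scalar recursion that can be solved by inspection. Apart from elementary facts of analysis and probability, the only result used without proof is the Perron–Frobenius theorem.

The closest related works are [2]–[6]. The splitting of the state into a centroid and a disagreement is taken from Chen and Sayed [3], [4], who established the MSD formula for strongly-connected networks. Zhao and Sayed [5] use one centroid per group for groups that do not interact. They reach the centroid dynamics through two successive approximate models, whereas we work with the true iterates throughout. Versini, Mangold, and Dieuleveut [6] recently obtained first-order variance expansions by Markov chain methods. They assume a symmetric combination matrix, strong convexity of every cost, and i.i.d. noise, so their results do not cover [1].

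Our other tools are also known individually. Adding a centroid error and a consensus error in one Lyapunov function is common in decentralized optimization (see, e.g., [7]). Summing squares along a stable trajectory is the classical construction of a quadratic Lyapunov function [8]. Working in an eigenbasis of the Hessian is familiar from the analysis of the LMS filter [9]. The contribution here is the short route that these tools provide to the results of [1].

*Notation:* We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean (for matrices, Frobenius) norm and inner product, and $\rho(\cdot)$ for the spectral radius. The largest step-size $\mu=\mu_{\max}$ is always sufficiently small. The letter $K$ denotes constants that are independent of $\mu$ and of the time $i$, and that may change between occurrences. The statement $y_i=O_\infty(\mu^a)$ means $\limsup_{i\to\infty}\|y_i\|\le K\mu^a$. We repeatedly use the following consequence of the geometric series: for real sequences and $0<a\le1$,

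$$
0\le y_i\le(1-a)y_{i-1}+b_i\quad\Longrightarrow\quad\limsup_{i\to\infty} y_i\le\frac1a\limsup_{i\to\infty} b_i. \tag{1}
$$

## II. Strongly-Connected Networks

We begin by recalling the algorithm and the quantities that describe its performance. Let $A=[a_{\ell k}]$ be a nonnegative $N\times N$ matrix whose columns sum to one. Let $\mu_k=\tau_k\mu$, where $\tau_k\in(0,1]$ is fixed. The adapt-then-combine diffusion strategy is

$$
\psi_{k,i}=w_{k,i-1}-\mu_k\big(\nabla J_k(w_{k,i-1})+\eta_{k,i}\big),\qquad w_{k,i}=\sum_{\ell=1}^N a_{\ell k}\psi_{\ell,i}, \tag{2}
$$

where $\eta_{k,i}=\eta_{k,i}(w_{k,i-1})$ is the gradient noise at the current iterate. We write $\mathbb E_{i-1}$ for expectation given the history $\mathcal F_{i-1}$ up to time $i-1$, and set

$$
\Gamma_{k,i}(w)=\mathbb E_{i-1}\big[\eta_{k,i}(w)\eta_{k,i}(w)^{\mathsf T}\big].
$$

If the network is strongly-connected and has a self-loop, then $A$ is primitive. The Perron–Frobenius theorem [10] then states that $1$ is an algebraically simple eigenvalue of $A$, that all other eigenvalues have modulus less than one, and that $Ap=p$ for a vector $p$ with positive entries summing to one.

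Put $q_k=\mu_kp_k$. The Pareto solution $w^\star$ is the minimizer of $\sum_kq_kJ_k$. With $H_k=\nabla^2J_k(w^\star)$ and $G_k=\lim_{i\to\infty}\Gamma_{k,i}(w^\star)$, define

$$
\mathrm{MSD}=\frac12\operatorname{Tr}\Big[\Big(\sum_kq_kH_k\Big)^{-1}\Big(\sum_kq_k^2G_k\Big)\Big]. \tag{3}
$$

This number is known to be the first-order steady-state error of every agent [2], [4]. We use (3) only as a definition.

## III. Weakly-Connected Networks

### A. Network Model

As in [1], the agents form $S$ strongly-connected sending sub-networks $\mathcal I_1,\dots,\mathcal I_S$, followed by a group of receiving agents:

$$
A=\begin{bmatrix}T_{SS}&T_{SR}\\0&T_{RR}\end{bmatrix},\qquad T_{SS}=\operatorname{blockdiag}\{A_1,\dots,A_S\}, \tag{4}
$$

with each $A_s$ primitive. We only require that every receiver can be reached from some sender along edges of positive weight. This holds in [1], where each receiving sub-network is connected and takes input from an earlier sub-network.

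Viewed on its own, sub-network $s$ has a Perron vector $p_s$, a Pareto solution $w_s^\star$, matrices $\{H_k,G_k\}_{k\in\mathcal I_s}$, and a number $\mathrm{MSD}_s$ given by (3). For $k\in\mathcal I_s$, let $\pi_k=\tau_kp_{s,k}$, and put

$$
F_s=\sum_{k\in\mathcal I_s}\pi_kJ_k,\qquad \bar H_s=\sum_{k\in\mathcal I_s}\pi_kH_k,\qquad \bar G_s=\sum_{k\in\mathcal I_s}\pi_k^2G_k .
$$

Then $w_s^\star$ minimizes $F_s$, and

$$
\mathrm{MSD}_s=\frac\mu2\operatorname{Tr}\big(\bar H_s^{-1}\bar G_s\big). \tag{5}
$$

### B. Conditions on Costs and Gradient Noise

In the noise conditions, $w$ denotes any $\mathcal F_{i-1}$-measurable vector.

**Assumption 1 (For stability).** Each $J_k$ is twice differentiable with $0\le\nabla^2J_k\le KI$, and each $\mathcal I_s$ contains an agent with a strongly convex cost. The initial iterates have finite second moments, and

$$
\mathbb E_{i-1}\eta_{k,i}(w)=0,\qquad \mathbb E_{i-1}\|\eta_{k,i}(w)\|^2\le K(1+\|w\|^2),\qquad \mathbb E_{i-1}\big[\eta_{k,i}\eta_{\ell,i}^{\mathsf T}\big]=0\quad(k\ne\ell).
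$$

In particular, there is $\nu>0$ such that $\nabla^2F_s\ge\nu I$ for all $s$.

**Assumption 2 (For performance).** There are $\epsilon\in(0,1]$ and $\gamma>0$ such that:

- **(a)** The initial iterates have finite fourth moments, and $\mathbb E_{i-1}\|\eta_{k,i}(w)\|^4\le K(1+\|w\|^4)$.
- **(b)** For $k\in\mathcal I_s$ and $\|w-w_s^\star\|\le\epsilon$, we have $\|\nabla^2J_k(w)-H_k\|\le K\|w-w_s^\star\|$.
- **(c)** For the same $k$ and $w$, we have $\|\Gamma_{k,i}(w)-\Gamma_{k,i}(w_s^\star)\|\le K\|w-w_s^\star\|^\gamma$. The limit $G_k$ exists almost surely and is deterministic.

These are the conditions under which [1] works, although it leaves two of them implicit. The Hessian bound comes with its use of [2, Thm. 9.1]. Condition (c) comes with its use of [2, Thm. 11.2]; compare [4, Assumptions 5–7]. Section VIII shows that the MSD formula can fail without (c). We set

$$
\theta=\tfrac12\min\{1,\gamma\}.
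$$

## IV. Steady-State Dynamics

### A. Powers of the Combination Matrix

Let $P$ be the $N\times S$ matrix whose $s$th column is $p_s$ padded with zeros. Define

$$
L=\operatorname{blockdiag}\{\mathbf 1_{|\mathcal I_1|}^{\mathsf T},\dots,\mathbf 1_{|\mathcal I_S|}^{\mathsf T}\},\qquad W=T_{SR}(I-T_{RR})^{-1},\qquad C=[\,L\;\;\;LW\,].
$$

Let $c_k\in\mathbb R^S$ be the $k$th column of $C$. For a receiver, this is the influence vector $c_k$ of [1]. For $k\in\mathcal I_s$, it is the $s$th standard basis vector.

**Lemma 1 (Powers of $A$).** *The matrix $W$ is well defined,*

$$
AP=P,\qquad CA=C,\qquad CP=I, \tag{6}
$$

*and $A^n\to PC$ at a geometric rate.*

*Proof.* Consider the random walk that moves from $k$ to $\ell$ with probability $a_{\ell k}$. The column sums of $T_{RR}^N$ are its probabilities of staying among the receivers for $N$ steps. By reachability they are all less than one, so $\rho(T_{RR})<1$ and $W$ exists. The identities (6) follow from $A_sp_s=p_s$, $\mathbf 1^{\mathsf T}p_s=1$, $LT_{SS}=L$, and $T_{SR}+WT_{RR}=W$.

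By (4) and Perron–Frobenius, $A$ has the eigenvalue $1$ with algebraic multiplicity $S$, and its other eigenvalues have modulus less than one. By (6), $\mathbb R^N=\operatorname{range}P\oplus\ker C$, both summands are $A$-invariant, and $A$ is the identity on the first, which has dimension $S$. Hence $A$ has spectral radius less than one on $\ker C$. Finally, $A^n-PC=A^n(I-PC)$, and $I-PC$ maps into $\ker C$. ∎

### B. Limit Points and Error Recursion

The limit point of agent $k$, whether it sends or receives, will be

$$
w_k^\bullet=\sum_{s=1}^Sc_k(s)\,w_s^\star .
$$

Let $X_i$ and $Y_i$ be the $M\times N$ matrices with respective columns

$$
x_{k,i}=w_{k,i}-w_k^\bullet,\qquad y_{k,i}=\tau_k\big(\nabla J_k(w_{k,i-1})+\eta_{k,i}\big).
$$

Since $CA=C$, averaging leaves the limit points unchanged. Thus (2) reads

$$
X_i=(X_{i-1}-\mu Y_i)A. \tag{7}
$$

Let $f(X)$ be the matrix with columns $\tau_k\nabla J_k(w_k^\bullet+x_k)$. By Assumption 1, $f$ is Lipschitz and

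$$
\mathbb E_{i-1}Y_i=f(X_{i-1}),\qquad\mathbb E_{i-1}\|Y_i\|^2\le K(1+\|X_{i-1}\|^2). \tag{8}
$$

To any $M\times N$ matrix $X$ we attach its *centroids* and its *disagreement*,

$$
Z=[z_1\;\cdots\;z_S]=XP,\qquad D=X-ZC.
$$

Those of $X_i$ are written $Z_i$ and $D_i$. By (6), $DP=0$, and the map $X\mapsto XA$ acts as $(Z,D)\mapsto(Z,DA)$.

For $k\in\mathcal I_s$, column $k$ of $ZC$ is $z_s$. Therefore column $s$ of $\Phi(Z):=f(ZC)P$ is $\nabla F_s(w_s^\star+z_s)$. Strong convexity of $F_s$ and Lipschitz continuity of $f$ give

$$
\langle Z,\Phi(Z)\rangle\ge\nu\|Z\|^2,\qquad\|f(X)P-\Phi(Z)\|\le K\|D\|. \tag{9}
$$

## V. Stability of Error Moments

Introduce the quadratic forms

$$
U(X)=\sum_{n=0}^\infty\|DA^n\|^2,\qquad V(X)=\|Z\|^2+U(X).
$$

Since $DA^n=D(A^n-PC)$, Lemma 1 gives $\|D\|^2\le U(X)\le K\|D\|^2$. Thus $V$ is positive definite, and $V(X)$ is comparable to $\|X\|^2$. Averaging removes the first term of the series and leaves $Z$ unchanged:

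$$
U(XA)=U(X)-\|D\|^2,\qquad V(XA)=V(X)-\|D\|^2. \tag{10}
$$

**Theorem 1 (Mean-square-error stability).** *Under Assumption 1,*

$$
\mathbb E\|X_i\|^2=O_\infty(\mu),\qquad\mathbb E\|D_i\|^2=O_\infty(\mu^2).
$$

*In particular, $\limsup_{i\to\infty}\mathbb E\|w_{k,i}-w_k^\bullet\|^2=O(\mu)$ for every agent $k$.*

*Proof.* Write $V_i=V(X_i)$, and let $X,Z,D,V$ without subscripts refer to time $i-1$. Let $B$ be the symmetric bilinear form associated with the quadratic form $Y\mapsto V(YA)=\|YP\|^2+U(YA)$. Then (7) and (10) give the energy identity

$$
V_i=V-\|D\|^2-2\mu B(X,Y_i)+\mu^2V(Y_iA). \tag{11}
$$

By the Cauchy–Schwarz inequality for $U$,

$$
|B(X,Y)-\langle Z,YP\rangle|\le\sqrt{U(XA)\,U(YA)}\le K\|D\|\,\|Y\|.
$$

Taking $Y=f(X)$, and using (9) and $\|Z\|+\|f(X)\|\le K\sqrt{1+V}$, we get

$$
B(X,f(X))\ge\nu\|Z\|^2-K\|D\|\sqrt{1+V}.
$$

Now take the conditional mean of (11). By (8) and $ab\le\frac12(a^2+b^2)$,

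$$
\begin{aligned}
\mathbb E_{i-1}V_i&\le V-\|D\|^2-2\mu\nu\|Z\|^2+K\mu\|D\|\sqrt{1+V}+K\mu^2(1+V)\\
&\le V-\tfrac12\|D\|^2-2\mu\nu\|Z\|^2+K\mu^2(1+V).
\end{aligned}
$$

For small $\mu$ we have $\frac12\|D\|^2\ge2\mu\nu\,U(X)$ and $K\mu^2\le\mu\nu$. Hence

$$
\mathbb E_{i-1}V_i\le(1-\mu\nu)V_{i-1}+K\mu^2. \tag{12}
$$

Taking expectations and applying (1) proves the first claim.

Next, (10) and $U(X)\le K\|D\|^2$ show that right multiplication by $A$ contracts the seminorm $\sqrt U$ by a fixed factor $\lambda<1$. So (7) gives

$$
\sqrt{U(X_i)}\le\lambda\sqrt{U(X_{i-1})}+K\mu\|Y_i\|.
$$

By (8) and the first claim, $\mathbb E\|Y_i\|^2=O_\infty(1)$. Taking $L^2$ norms and applying (1) yields $(\mathbb E\,U(X_i))^{1/2}=O_\infty(\mu)$, which proves the second claim. ∎

The same identity controls the fourth moment.

**Theorem 2 (Fourth-order moment stability).** *Under Assumptions 1 and 2(a), $\mathbb E\|X_i\|^4=O_\infty(\mu^2)$.*

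*Proof.* Add the conditional variance of (11) to the square of (12), as carried out in Appendix A. ∎

## VI. Long-Term Centroid Dynamics

Multiplying (7) on the right by $P$ gives $Z_i=Z_{i-1}-\mu Y_iP$. Column $s$ of this equation is the exact recursion

$$
z_{s,i}=(I-\mu\bar H_s)z_{s,i-1}-\mu r_{s,i-1}-\mu\xi_{s,i}, \tag{13}
$$

where

$$
r_{s,i}=[f(X_i)P]_{:,s}-\bar H_sz_{s,i},\qquad\xi_{s,i}=\sum_{k\in\mathcal I_s}\pi_k\eta_{k,i}.
$$

The vector $r_{s,i-1}$ is $\mathcal F_{i-1}$-measurable, and $\mathbb E_{i-1}\xi_{s,i}=0$. Below, $\delta_{st}$ equals one if $s=t$ and zero otherwise.

**Lemma 2 (Size of the driving terms).** *Under Assumptions 1 and 2,*

$$
\mathbb E\|r_{s,i}\|^2=O_\infty(\mu^2),\qquad\mathbb E\big[\xi_{s,i}\xi_{t,i}^{\mathsf T}\big]=\delta_{st}\bar G_s+O_\infty(\mu^\theta).
$$

*The first estimate does not use Assumption 2(c).*

*Proof.* Insert the moment bounds into the smoothness conditions, as carried out in Appendix B. ∎

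Although we do not need it, the mean error is now immediate. Taking expectations in (13) gives $\|\mathbb Ez_{s,i}\|\le(1-\mu\nu)\|\mathbb Ez_{s,i-1}\|+O_\infty(\mu^2)$. By (1) and the bound on $D_i$, we get $\|\mathbb EX_i\|=O_\infty(\mu)$. Together with Theorem 2, this recovers [1, Thm. 2].

## VII. Mean-Square-Error Performance

We can now prove [1, Thm. 4], with one formula for both kinds of agents.

**Theorem 3 (MSD performance).** *Under Assumptions 1 and 2, every agent $k$ satisfies*

$$
\mathbb E\|w_{k,i}-w_k^\bullet\|^2=\sum_{s=1}^Sc_k(s)^2\,\mathrm{MSD}_s+O_\infty(\mu^{1+\theta}). \tag{14}
$$

*Thus, to first order in $\mu$, every agent of sending sub-network $s$ has mean-square deviation $\mathrm{MSD}_s$, and a receiving agent $k$ has mean-square deviation $\sum_sc_k(s)^2\,\mathrm{MSD}_s$.*

*Proof.* Fix $s$ and $t$. Let $u$ and $v$ be unit eigenvectors of the symmetric matrices $\bar H_s$ and $\bar H_t$, with eigenvalues $\alpha,\beta\ge\nu$. Put

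$$
m_i=\mathbb E\big[(u^{\mathsf T}z_{s,i})(v^{\mathsf T}z_{t,i})\big].
$$

Substitute (13) into both factors and expand. Terms containing exactly one noise factor have mean zero. By Cauchy–Schwarz, Theorem 1, and Lemma 2, the products of $z$ with $\mu r$ contribute $O_\infty(\mu^{5/2})$, and the product of the two terms $\mu r$ contributes $O_\infty(\mu^4)$. Using Lemma 2 for the product of the noises, and recalling that $\theta\le\frac12$, we obtain

$$
m_i=(1-\mu\alpha)(1-\mu\beta)\,m_{i-1}+\mu^2\delta_{st}\,u^{\mathsf T}\bar G_sv+O_\infty(\mu^{2+\theta}).
$$

Since $\mu^2\alpha\beta\,m_{i-1}=O_\infty(\mu^3)$, this can be written as

$$
m_i-m^\circ=\big(1-\mu(\alpha+\beta)\big)(m_{i-1}-m^\circ)+O_\infty(\mu^{2+\theta}),\qquad m^\circ=\mu\,\delta_{st}\frac{u^{\mathsf T}\bar G_sv}{\alpha+\beta}.
$$

Applying (1) to $|m_i-m^\circ|$ gives $m_i=m^\circ+O_\infty(\mu^{1+\theta})$.

If $s\ne t$, then $m^\circ=0$. Letting $u$ and $v$ range over orthonormal eigenbases shows that the matrix $\mathbb E[z_{s,i}z_{t,i}^{\mathsf T}]$, and hence its trace, is $O_\infty(\mu^{1+\theta})$.

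If $s=t$, take $v=u$ and sum over an orthonormal eigenbasis. The values $m^\circ=\frac\mu2u^{\mathsf T}\bar H_s^{-1}\bar G_su$ add up to (5). In both cases,

$$
\mathbb E\langle z_{s,i},z_{t,i}\rangle=\delta_{st}\,\mathrm{MSD}_s+O_\infty(\mu^{1+\theta}). \tag{15}
$$

Finally, $x_{k,i}=\sum_sc_k(s)z_{s,i}+[D_i]_{:,k}$. By Theorem 1 and Cauchy–Schwarz,

$$
\mathbb E\|x_{k,i}\|^2=\sum_{s,t}c_k(s)c_k(t)\,\mathbb E\langle z_{s,i},z_{t,i}\rangle+O_\infty(\mu^{3/2}).
$$

Substituting (15) proves (14). ∎

## VIII. Examples

Our first example shows that Assumption 2(c) cannot simply be dropped. Let a single sender have the scalar cost $J(w)=w^2/2$ and the noise $\eta_i(w)=\sigma(w)g_i$. Here the $g_i$ are independent standard Gaussian variables, $\sigma(0)=1$, and $\sigma(w)=2$ for $w\neq0$. All the other conditions hold, and (3) gives $\mu/2$. However, the iterates are almost surely nonzero from the first step on, so their second moment tends to $4\mu/(2-\mu)$.

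Our second example is a sender followed by a chain of two receivers:

$$
A=\begin{bmatrix}1&1/2&0\\0&1/2&1/2\\0&0&1/2\end{bmatrix}.
$$

Here $T_{RR}$ is a $2\times2$ Jordan block. Its largest eigenvalue is therefore not semi-simple, contrary to an intermediate claim in [1, App. A]. The stability and performance results are unaffected, since the proof above needs only $\rho(T_{RR})<1$. Because $C=[1\;\;1\;\;1]$, all three agents have the limit point and the first-order MSD of the sender.

## IX. Concluding Remarks

We derived the stability and performance theorems of [1] from one energy identity and one scalar recursion. The proof also explains the form of the result. Up to a disagreement of order $\mu$, the error of each agent is a fixed combination of the centroid errors of the sending sub-networks. These are orthogonal to first order by (15), so the squared weights come from the Pythagorean theorem. Convexity entered only through the aggregate costs $F_s$. The conclusions therefore persist when the receivers have arbitrary costs with Lipschitz gradients.

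## Appendix A: Proof of Theorem 2

Write $V=V_{i-1}$. The first two terms on the right of (11) are $\mathcal F_{i-1}$-measurable. Hence the conditional variance of $V_i$ is at most the conditional second moment of the sum of the last two terms. We have $|B(X_{i-1},Y_i)|\le K\sqrt V\,\|Y_i\|$ and $V(Y_iA)\le K\|Y_i\|^2$, while Assumption 2(a) gives $\mathbb E_{i-1}\|Y_i\|^4\le K(1+V^2)$. Together with (8), these bounds yield

$$
\mathbb E_{i-1}V_i^2-(\mathbb E_{i-1}V_i)^2\le K\mu^2V(1+V)+K\mu^4(1+V^2).
$$

Adding the square of (12), we get for small $\mu$

$$
\begin{aligned}
\mathbb E_{i-1}V_i^2&\le\big((1-\mu\nu)^2+K\mu^2\big)V^2+K\mu^2V+K\mu^4\\
&\le(1-\mu\nu)V^2+K\mu^2V+K\mu^4 .
\end{aligned}
$$

By Theorem 1, the last two terms have expectation $O_\infty(\mu^3)$. Now (1) gives $\mathbb EV_i^2=O_\infty(\mu^2)$. ∎

## Appendix B: Proof of Lemma 2

Since $\nabla F_s(w_s^\star)=0$, every $z\in\mathbb R^M$ satisfies

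$$
\|\nabla F_s(w_s^\star+z)-\bar H_sz\|\le K\|z\|^2.
$$

For $\|z\|\le\epsilon$, this follows from Assumption 2(b) and the mean-value inequality. For $\|z\|>\epsilon$, the left side is at most $K\|z\|\le K\|z\|^2/\epsilon$. Combining this bound with (9) gives

$$
\|r_{s,i}\|\le K\big(\|D_i\|+\|Z_i\|^2\big).
$$

The first claim now follows from Theorems 1 and 2.

Since the noises of distinct agents are uncorrelated,

$$
\mathbb E\big[\xi_{s,i}\xi_{t,i}^{\mathsf T}\big]=\delta_{st}\sum_{k\in\mathcal I_s}\pi_k^2\,\mathbb E\,\Gamma_{k,i}(w_{k,i-1}).
$$

For $k\in\mathcal I_s$ and $x=x_{k,i-1}$, we have

$$
\|\Gamma_{k,i}(w_{k,i-1})-\Gamma_{k,i}(w_s^\star)\|\le K\big(\|x\|^{2\theta}+\|x\|^2\big).
$$

For $\|x\|\le\epsilon$, this follows from Assumption 2(c). For $\|x\|>\epsilon$, Assumption 1 bounds the norms of both matrices by $K(1+\|x\|^2)\le K(1+\epsilon^{-2})\|x\|^2$. By Jensen's inequality and Theorem 1, the right side of the display has expectation $O_\infty(\mu^\theta)$. Finally, $\Gamma_{k,i}(w_s^\star)$ is uniformly bounded by Assumption 1, so $\mathbb E\,\Gamma_{k,i}(w_s^\star)\to G_k$ by dominated convergence. This proves the second claim. ∎
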